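# A Short Proof of Risk Reduction for James-Stein Integration of External Summary Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider shrinking the maximum likelihood estimator of a regression model towards a constrained estimator that uses summary information from an external study. Han, Li and Taylor bounded the asymptotic risk of the resulting positive-part James-Stein estimators, for regular models with local population heterogeneity and shrinkage dimension greater than 2. We give a short proof of their theorem under explicit regularity conditions. Stein's identity is applied to the positive-part rule itself, and Jensen's inequality to the larger of the squared distance and the shrinkage parameter. This gives the strict bound with no comparison to the untruncated rule and no singular integrals. One pair of linear equations handles both shrinkage targets. For the empirical likelihood target we obtain the bound exactly as stated. For the sample average target, one matrix in the stated bound has to be corrected, as we show by an example, and we prove the corrected bound.

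*Key words and phrases:* asymptotic risk, constrained maximum likelihood, data integration, positive-part estimator, Stein's identity

## 1. Introduction

A study that fits a regression model to its own data can often draw on coefficients reported by an earlier study. Constrained likelihood methods for doing so include Qin (2000), Chatterjee et al. (2016), and Han and Lawless (2019). They lower the variance, but may be biased if the two populations differ. Han et al. (2024) used James-Stein (JS) shrinkage to balance these effects in linear regression. Han, Li and Taylor (in press), hereafter HLT, treated general parametric regression. Their Theorem 1 says that, under regularity conditions and local heterogeneity, a positive-part JS estimator with shrinkage dimension above 2 improves on the maximum likelihood estimator (MLE) by an explicit amount.

HLT follow Hansen (2016), where a bound of this type is reached in three steps. The positive-part rule is first replaced by the untruncated rule, using a separate dominance result (Baranchik 1964; Hansen 2015). Stein's identity is next applied to the singular function $x/|x|^2$. Jensen's inequality is finally applied to the reciprocal of a quadratic form. Bakhitov (2020) takes the same route for inequality constraints.

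In this paper we remove the first step, and the singularity disappears with it. Let $D$ be the limit of the standardized difference between the MLE and the target, let $\tau$ be the shrinkage parameter, and put $T=\max(|D|^2,\tau)$. Stein's identity for a bounded Lipschitz function shows that the risk falls by at least
$$
E(c/T+T)-E|D|^2,
$$
where $c$ is the numerator in the desired bound. Jensen's inequality for $T$ then gives that bound, including its strictness. We also derive the limits of the two targets together, whereas the supplement to HLT sets up a separate Lagrange system for each.

The ingredients have precedents. Applying the identity of Stein (1981) directly to a positive-part rule is classical; see, for example, Donoho and Johnstone (1995). The closest calculation we know is Lemma 1 of Weinstein et al. (2018). For independent normal means with unequal variances, it retains the gain from the truncation region, as we do, and leaves the bound as an expectation. What we add is the use of $T$ to pass from such an expectation to Hansen's explicit bound in one line. Our way of writing the empirical likelihood equations, with a weighted Jacobian and a weighted second moment matrix, is taken from Newey and Smith (2004).

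Our statement differs from that of HLT in two respects. We list the regularity conditions, which their main text does not. We also correct one matrix for the sample average target, because the bound as printed can be negative (Section 3.3). The correction leaves the dimension condition, the range of $\tau$, and the dominance over the MLE unchanged.

## 2. The James-Stein Estimators

### 2.1 Model and Notation

The internal data $(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, are independent and identically distributed, with conditional density $f(Y\mid X,Z;\eta_0)$. Here $\eta=(\beta^\top,\gamma^\top)^\top$, the parameter of interest is $\beta=P\eta\in\mathbb R^p$ with $P=(I,0)$, and $\gamma$ is a nuisance parameter. Write $S(\eta)$ for the score, $\ell(\eta)$ for the log-likelihood of the sample, and $\hat\eta$ for the MLE, so that $\hat\beta_{mle}=P\hat\eta$.

The external study reports a nonrandom value $\theta_{n*}$. It comes from a known estimating function $Q(Y,X^*;\theta)$, where $X^*$ is a function of $X$. Put
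$$
U(X,Z;\eta,\theta)=\int Q(y,X^*;\theta)f(y\mid X,Z;\eta)\,dy,\qquad \dot U=\partial U/\partial\eta^\top,
$$
and abbreviate $U_i(\eta)=U(X_i,Z_i;\eta,\theta_{n*})$. A bar denotes a sample average, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the spectral norm.

### 2.2 The Two Targets and the Shrinkage Rule

Each target is $\hat\beta_{cmle}=P\tilde\eta$, where $\tilde\eta$ solves
$$
\max\Big\{\ell(\eta)+\sum_{i=1}^n\log(nq_i)\Big\}\quad\text{subject to}\quad q_i>0,\quad\sum_{i=1}^nq_i=1,\quad\sum_{i=1}^nq_iU_i(\eta)=0. \tag{2.1}
$$
For the sample average target $\hat\beta_{cmle-sp}$, the weights are fixed at $q_i=1/n$, and we set $\kappa=0$. For the empirical likelihood target $\hat\beta_{cmle-el}$, the maximum is taken over the weights as well, and we set $\kappa=1$. Any measurable choice of maximizer may be used, with an arbitrary value when none exists.

Let $\hat V$ be a consistent estimator of the asymptotic variance $V$ of $\hat\beta_{mle}$. For $\tau>0$, the JS estimator is $\hat\beta_{JS}=\hat w\hat\beta_{mle}+(1-\hat w)\hat\beta_{cmle}$, where
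$$
\hat w=\left(1-\frac{\tau}{n(\hat\beta_{mle}-\hat\beta_{cmle})^\top\hat V^{-1}(\hat\beta_{mle}-\hat\beta_{cmle})}\right)_+ \tag{2.2}
$$
and $\hat w=0$ when the denominator vanishes.

## 3. The Bound on Asymptotic Risk

### 3.1 Framework and Regularity Conditions

As in HLT, the asymptotic risk is
$$
R(\hat\beta,\beta_0)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}E\big[\min\{n(\hat\beta-\beta_0)^\top V^{-1}(\hat\beta-\beta_0),\zeta\}\big],
$$
and heterogeneity is local: for a fixed but arbitrary vector $\delta$,
$$
E\{U(X,Z;\eta_0,\theta_{n*})\}=n^{-1/2}\delta,\qquad\theta_{n*}\to\theta_*. \tag{3.3}
$$
Let $\Omega=E(SS^\top)$, $\Sigma=E(UU^\top)$ and $G=E(\dot U)$, all evaluated at $(\eta_0,\theta_*)$. We assume the following.

**(C1)** The parameter $\eta$ ranges over a compact set with $\eta_0$ in its interior. Both $\log f$ and $U$ are continuous in $\eta$, $E\sup_\eta|\log f|<\infty$, and $\eta_0$ is the only maximizer of $E\log f$.

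**(C2)** Near $\eta_0$, $\log f$ is twice continuously differentiable, and its Hessian is bounded by an integrable function of the data. At $\eta_0$, $E(S\mid X,Z)=0$ and $\Omega=-E(\partial S/\partial\eta^\top)$ is nonsingular.

**(C3)** Near $(\eta_0,\theta_*)$, $U$ and $\dot U$ are continuous in $(\eta,\theta)$, and $|U|^2+\|\dot U\|\le b(X,Z)$ with $Eb<\infty$. The matrix $G$ has full row rank.

These are the usual conditions of likelihood theory together with the rank conditions required by HLT. The matrix $\Sigma$ may be singular. Under these conditions $V=P\Omega^{-1}P^\top$.

### 3.2 Comparison with the MLE

Define
$$
M=G\Omega^{-1}G^\top+\kappa\Sigma,\qquad L=\Omega^{-1}G^\top M^{-1},\qquad A=V^{-1/2}PL,
$$
$$
J=AMA^\top,\qquad B=A^\top A,\qquad d=\operatorname{tr}(J)/\|J\|.
$$
The matrix $J$ is the $J_1$ of HLT when $\kappa=0$ and their $J_2$ when $\kappa=1$. Let $\Delta_S\sim N(0,\Omega)$ and $\Delta_U\sim N(0,\Sigma)$ be independent, and put $\Delta_*=G\Omega^{-1}\Delta_S+\Delta_U$. The following result is proved in the Supplementary Materials at the end of this paper.

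**Theorem 1.** *Assume (3.3) and (C1)–(C3).*

*(i) The MLE has asymptotic risk*
$$
R(\hat\beta_{mle},\beta_0)=E(\Delta_S^\top\Omega^{-1}P^\top V^{-1}P\Omega^{-1}\Delta_S)=p.
$$

*(ii) Suppose $d>2$ and $0<\tau\le2\{\operatorname{tr}(J)-2\|J\|\}$. For either target and every $\delta$,*
$$
R(\hat\beta_{JS},\beta_0)<R(\hat\beta_{mle},\beta_0)-\tau\,\frac{2\{\operatorname{tr}(J)-2\|J\|\}-\tau}{E\{(\Delta_*+\delta)^\top B(\Delta_*+\delta)\}}. \tag{3.4}
$$

The inequality is strict even at the largest permitted $\tau$, where the subtracted term is zero.

### 3.3 The Denominator for the Sample Average Target

The accepted version of HLT defines $B$ through $L=\Omega^{-1}G^\top(\Sigma+G\Omega^{-1}G^\top)^{-1}$ for both targets. This is our $L$ when $\kappa=1$. When $\kappa=0$, the term $\Sigma$ has to be dropped from $L$, just as it is dropped from $J_1$.

To see this, let $(X^\top,Z)^\top\sim N(0,I_4)$ with $Z$ scalar, and let $Y\mid X,Z\sim N(X^\top\beta_X+Z\beta_Z,1)$ with true $\beta_Z=4$. Suppose the external study regresses $Y$ on $X$ in the same population. Then $\delta=0$, $\theta_*$ is the true $\beta_X$, and $U=X\{X^\top(\beta_X-\theta)+Z\beta_Z\}$. Conditions (C1)–(C3) hold on a closed ball around $\eta_0$, and
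$$
\Omega=V=I_4,\quad G=(I_3,0),\quad\Sigma=16I_3,\quad J_1=\operatorname{diag}(1,1,1,0),\quad\operatorname{Var}(\Delta_*)=17I_3.
$$
Thus $d=3$, and $\tau=1$ is permitted. The printed definition gives $B=I_3/289$, so the upper bound on the risk would be $4-17/3<0$, which is impossible. Our definition gives $B=I_3$ and the bound $4-1/51$.

### 3.4 Estimated Shrinkage Parameters and Other Losses

The proof uses the weight (2.2) only through its limit. Hence (3.4) also holds when the weight is computed from any $\hat\tau$ converging in probability to a permitted $\tau$. This covers $\hat\tau=\operatorname{tr}(\hat J)-2\|\hat J\|$ with $\hat J$ consistent.

Part (ii) also holds for a quadratic loss with any positive semidefinite weight matrix $W$. One replaces $V^{-1/2}$ by $W^{1/2}$ throughout, including in the definitions of $J$, $B$ and $d$, and replaces $\hat V^{-1}$ by a consistent estimator of $W$. The proof is unchanged.

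## 4. Discussion

The classical comparison between positive-part and untruncated rules concerns shrinkage towards a fixed point. It does not apply as it stands when the target is correlated with its difference from the MLE. That situation arises here: for $\kappa=0$, the standardized limits of these two quantities have covariance $-A\Sigma A^\top$. Our argument needs no independence between them, so one inequality serves both targets.

Like the theorem of HLT, the result concerns a fixed dimension, smooth estimating functions and each fixed $\delta$. It makes no claim about risk in finite samples.

## References

Bakhitov, E. (2020). Frequentist shrinkage under inequality constraints. arXiv:2001.10586.

Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Department of Statistics, Stanford University.

Chatterjee, N., Y.-H. Chen, P. Maas, and R. J. Carroll (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association 111*, 107–117.

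Donoho, D. L. and I. M. Johnstone (1995). Adapting to unknown smoothness via wavelet shrinkage. *Journal of the American Statistical Association 90*, 1200–1224.

Han, P. and J. F. Lawless (2019). Empirical likelihood estimation using auxiliary summary information with different covariate distributions. *Statistica Sinica 29*, 1321–1342.

Han, P., H. Li, S. Park, B. Mukherjee, and J. M. G. Taylor (2024). Improving prediction of linear regression models by integrating external information from heterogeneous populations: James–Stein estimators. *Biometrics 80*, ujae072.

Han, P., H. Li, and J. M. G. Taylor (in press). Integrating external summary information via James-Stein shrinkage. *Statistica Sinica*, doi:10.5705/ss.202025.0225.

Hansen, B. E. (2015). Shrinkage efficiency bounds. *Econometric Theory 31*, 860–879.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics 190*, 115–132.

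Newey, W. K. and D. L. McFadden (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Volume 4. Elsevier.

Newey, W. K. and R. J. Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica 72*, 219–255.

Qin, J. (2000). Combining parametric and empirical likelihoods. *Biometrika 87*, 484–490.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics 9*, 1135–1151.

Weinstein, A., Z. Ma, L. D. Brown, and C.-H. Zhang (2018). Group-linear empirical Bayes estimates for a heteroscedastic normal mean. *Journal of the American Statistical Association 113*, 698–710.

## Supplementary Materials

Besides textbook calculus and limit theorems, we use two results.

- **Uniform law of large numbers** (Newey and McFadden 1994, Lemma 2.4). Suppose a function of one observation is continuous in a parameter on a compact set and has an integrable envelope. Then its expectation is continuous, and its sample average converges to that expectation uniformly in probability.
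- **Stein's identity** (Stein 1981). If $\varepsilon$ is a standard normal vector and $h$ is a Lipschitz vector field, then $E\{\varepsilon^\top h(\varepsilon)\}=E\{\operatorname{div}h(\varepsilon)\}$.

### S1. The Limit of the Two Constrained MLEs

**Lemma 1.** *Under (3.3) and (C1)–(C3), for either target, (2.1) has a solution with probability tending to one, and*
$$
\sqrt n\,(\hat\eta-\eta_0,\ \hat\eta-\tilde\eta)\xrightarrow{d}\big(\Omega^{-1}\Delta_S,\ L(\Delta_*+\delta)\big).
$$

*Proof.* Statements about the sample are understood to hold with probability tending to one.

*Step 1: the MLE.* By (C1) and the uniform law, any estimator $\eta'$ with $\ell(\eta')\ge\ell(\eta_0)-o_p(n)$ is consistent. In particular $\hat\eta$ is consistent, and so $\bar S(\hat\eta)=0$. For consistent $\eta'$, integrating derivatives along the segment from $\eta'$ to $\hat\eta$ and using the uniform law gives
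$$
\bar S(\eta')=\{\Omega+o_p(1)\}(\hat\eta-\eta'),\qquad\bar U(\hat\eta)=\bar U(\eta')+\{G+o_p(1)\}(\hat\eta-\eta'). \tag{S.1}
$$

By dominated convergence, $U(X,Z;\eta_0,\theta_{n*})\to U(X,Z;\eta_0,\theta_*)$ in mean square. By (3.3), the limit has mean zero, and
$$
\sqrt n\,\bar U(\eta_0)-\delta-n^{-1/2}\sum_iU(X_i,Z_i;\eta_0,\theta_*)
$$
has mean zero and variance tending to zero. Also $S$ and $U$ are uncorrelated, because $E(S\mid X,Z)=0$. The central limit theorem gives $\sqrt n(\bar S(\eta_0),\bar U(\eta_0))\xrightarrow{d}(\Delta_S,\Delta_U+\delta)$. Taking $\eta'=\eta_0$ in (S.1), we obtain
$$
\sqrt n\,\big(\hat\eta-\eta_0,\ \bar U(\hat\eta)\big)\xrightarrow{d}(\Omega^{-1}\Delta_S,\ \Delta_*+\delta). \tag{S.2}
$$

*Step 2: existence and consistency of the targets.* Choose a matrix $K$ with $GK=I$. By the uniform law, the map $v\mapsto v-\bar U(\eta_0+Kv)$ has Jacobian of norm at most $1/2$ on a small fixed ball around $0$. It is therefore a contraction of the ball $|v|\le2|\bar U(\eta_0)|$ into itself. Its fixed point gives $\eta^\circ=\eta_0+O_p(n^{-1/2})$ with $\bar U(\eta^\circ)=0$.

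With uniform weights, $\eta^\circ$ is feasible for both versions of (2.1). A maximizer exists, since $e^{\ell(\eta)}\prod_iq_i$ is continuous on the compact feasible set obtained by allowing $q_i=0$, and vanishes if some $q_i=0$.

From now on $q_i$ denotes the weights at the maximizer. Put $s_i=\sqrt{nq_i}-1$. Since $\sum_i(1+s_i)^2=n$ and $\log(1+s_i)\le s_i$, we have $\sum_is_i^2=-2\sum_is_i\le-\sum_i\log(nq_i)$. Comparing the maximizer with $\eta^\circ$ yields
$$
\{\ell(\hat\eta)-\ell(\tilde\eta)\}+\sum_is_i^2\le\ell(\hat\eta)-\ell(\eta^\circ)=O_p(1),
$$
where the last equality follows from a second order expansion at $\hat\eta$. Both terms on the left are nonnegative. Hence $\tilde\eta$ is consistent, and $\sum_i(nq_i-1)^2=\sum_i(2s_i+s_i^2)^2=O_p(1)$.

Let $b_i=b(X_i,Z_i)$. Integrability gives $\max_ib_i=o_p(n)$, so by the Cauchy-Schwarz inequality,
$$
\Big(\sum_i|q_i-n^{-1}|\,b_i\Big)^2\le\sum_i(nq_i-1)^2\cdot\frac{\max_ib_i}{n}\cdot\bar b=o_p(1).
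$$
Together with the uniform law, this shows that
$$
\tilde G=\sum_iq_i\dot U_i(\tilde\eta)\xrightarrow{p}G,\qquad\tilde\Sigma=\sum_iq_iU_i(\tilde\eta)U_i(\tilde\eta)^\top\xrightarrow{p}\Sigma.
$$

*Step 3: two linear equations.* Since $\tilde G$ has full row rank, the Lagrange multiplier rule applies to (2.1). Write $n\rho$ for the multiplier of the last constraint. Then
$$
\bar S(\tilde\eta)=\tilde G^\top\rho,\qquad\bar U(\tilde\eta)=\kappa\tilde\Sigma\rho. \tag{S.3}
$$
The first equation is stationarity in $\eta$. For $\kappa=0$, the second is the constraint itself. For $\kappa=1$, stationarity in $q_i$ reads $1/q_i=\lambda+n\rho^\top U_i(\tilde\eta)$ for a scalar $\lambda$. Multiplying this by $q_i$ and summing gives $\lambda=n$. Multiplying it instead by $q_iU_i(\tilde\eta)/n$ and summing gives the second equation.

Substituting (S.3) into (S.1) with $\eta'=\tilde\eta$ gives
$$
\hat\eta-\tilde\eta=\{\Omega^{-1}G^\top+o_p(1)\}\rho,\qquad\bar U(\hat\eta)=\{M+o_p(1)\}\rho.
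$$
As $M$ is positive definite, $\hat\eta-\tilde\eta=\{L+o_p(1)\}\bar U(\hat\eta)$. The lemma now follows from (S.2). $\square$

### S2. A Risk Inequality for Normal Vectors

For $x\in\mathbb R^p$, let $g(x)=\tau x/\max(|x|^2,\tau)$. This function is bounded and continuous. Its Jacobian is
$$
\dot g(x)=I\quad\text{if }|x|^2<\tau,\qquad\dot g(x)=\frac{\tau}{|x|^2}\Big(I-\frac{2xx^\top}{|x|^2}\Big)\quad\text{if }|x|^2>\tau.
$$
Both matrices have norm at most one, so $g$ is Lipschitz.

**Lemma 2.** *Let $\xi$ and $D$ be jointly normal vectors in $\mathbb R^p$, with $E\xi=0$ and with $J=\operatorname{Cov}(D,\xi)$ symmetric and positive semidefinite. Put $a=\operatorname{tr}(J)-2\|J\|$ and $m=E|D|^2$. If $0<\tau\le2a$, $m\ge a$ and $\Pr(|D|^2<\tau)>0$, then*
$$
E|\xi-g(D)|^2<E|\xi|^2-\tau(2a-\tau)/m.
$$

*Proof.* Write $\xi=C\varepsilon$ and $D=\mu+F\varepsilon$ with $\varepsilon$ standard normal, so that $FC^\top=J\ne0$. Then $|D|^2$ is a nonconstant polynomial in $\varepsilon$, and so differs from $\tau$ almost surely. Stein's identity for $h(\varepsilon)=C^\top g(\mu+F\varepsilon)$ gives $E\{\xi^\top g(D)\}=E\operatorname{tr}\{\dot g(D)J\}$.

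Let $T=\max(|D|^2,\tau)$. Checking the cases $|D|^2<\tau$ and $|D|^2>\tau$, and using $D^\top JD\le\|J\||D|^2$ in the latter, we find
$$
\operatorname{tr}\{\dot g(D)J\}\ge\frac{a\tau}{T},\qquad|g(D)|^2=\frac{\tau^2}{T}-(T-|D|^2).
$$
Put $t=ET$ and $c=\tau(2a-\tau)$, so that $0\le c\le a^2$. Expanding the square and applying Jensen's inequality,
$$
E|\xi|^2-E|\xi-g(D)|^2\ \ge\ E\Big(\frac cT\Big)+t-m\ \ge\ \frac ct+t-m\ =\ \frac cm+(t-m)\Big(1-\frac{c}{tm}\Big).
$$
Since $\Pr(|D|^2<\tau)>0$, we have $t>m$, and hence $tm>a^2\ge c$. The last product is therefore strictly positive. $\square$

### S3. Proof of Theorem 1

Suppose $\sqrt nV^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}\psi$. Then $R(\hat\beta,\beta_0)=E|\psi|^2$, by weak convergence for the bounded continuous function $\min(|\cdot|^2,\zeta)$ followed by monotone convergence in $\zeta$.

Put $\xi=V^{-1/2}P\Omega^{-1}\Delta_S\sim N(0,I_p)$ and $D=A(\Delta_*+\delta)$. By Lemma 1, (2.2) and the continuous mapping theorem,
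$$
\sqrt nV^{-1/2}(\hat\beta_{mle}-\beta_0)\xrightarrow{d}\xi,\qquad\sqrt nV^{-1/2}(\hat\beta_{JS}-\beta_0)\xrightarrow{d}\xi-g(D).
$$
The first limit proves (i).

For (ii), we check the hypotheses of Lemma 2.

- We have $\operatorname{Cov}(\Delta_*,\xi)=G\Omega^{-1}P^\top V^{-1/2}=MA^\top$, so $\operatorname{Cov}(D,\xi)=AMA^\top=J$.
- The matrix $\operatorname{Var}(\Delta_*)-M=(1-\kappa)\Sigma$ is positive semidefinite, so $m\ge\operatorname{tr}\{\operatorname{Var}(D)\}\ge\operatorname{tr}(J)\ge a$.
- For the same reason $\operatorname{Var}(\Delta_*)$ is positive definite. Thus $\Delta_*+\delta$ falls in each neighborhood of $0$ with positive probability, and $\Pr(|D|^2<\tau)>0$.

Since $m=E\{(\Delta_*+\delta)^\top B(\Delta_*+\delta)\}$, the conclusion of Lemma 2 is (3.4). $\square$
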